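# A note on the converse of the CS decomposition for discrete determinantal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the CS decomposition, the points of a basic determinantal process lying in a given set of sites can be rearranged so that these sites become independent and the process remains determinantal. We prove a converse for random subsets of fixed cardinality of finite sets. Exactly three nonempty families admit such rearrangements and are stable under splitting a site, conditioning on a site and complementation: the real, the complex and the quaternionic basic determinantal processes. If stability is required under splitting only, the processes that occur are those associated to Euclidean Jordan algebras.

## 1 Introduction

Discrete determinantal processes have been studied through exterior algebra [16], Bernoulli representations [10] and stable polynomials [3]. Many of their probabilistic properties, such as negative association, are shared by all strongly Rayleigh measures [3]. The criteria known to us which single them out are algebraic: certain polynomials must be squares, or Hermitian squares [15], [1]. We give a probabilistic characterization, suggested by Goldman's use of the CS decomposition (CSD) in [8], [9].

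Throughout, a *process* is the law of a random subset $\phi$ of a nonempty finite set $\mathcal N$ of sites, with almost surely constant cardinality $p\ge0$. Processes are considered up to relabelling of the sites. We write
$$h_\phi(u)=E\prod_{x\in\phi}u_x,\qquad u\in\mathbb R^{\mathcal N}.$$
The basic determinantal process associated to orthonormal vectors $z^1,\dots,z^p\in\mathbb C^{\mathcal N}$ is given by $P\{\phi=S\}=|\det(z^i_x)_{x\in S,\,i\le p}|^2$ for $|S|=p$.

Fix $J\subset\mathcal N$ with $n=|J|\le p$. As explained in [8, Section 2], the CSD allows one to take
$$z^i=\begin{bmatrix}u^i\cos\theta_i\\ V^i\sin\theta_i\end{bmatrix},\qquad i=1,\dots,n,$$
where $(u^i)$ is an orthonormal basis of $\mathbb C^J$, the $\theta_i$ are the Jordan angles, and the remaining $z^i$ vanish on $J$. In [8] this gives the law of $|\phi\cap J|$ and, by comparison with a product measure, a BK inequality for it.

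Now replace $(u^i)$ by the canonical basis. The process is still determinantal and its law outside $J$ is unchanged. The sites of $J$, however, have become independent, with probabilities $\cos^2\theta_i$. This operation can be described without matrices.

**Definition.** A *CS transform* of $\phi$ at $J\subset\mathcal N$ is a process $\psi$ on $\mathcal N$ such that

1. $|\psi|=|\phi|$, and $\psi\setminus J$ has the law of $\phi\setminus J$;
2. the events $\{x\in\psi\}$, $x\in J$, are independent.

Condition 1 says that $h_\psi(u)=h_\phi(u)$ whenever $u$ is constant on $J$. We also use three elementary operations.

- *Splitting* $x$ with ratio $s\in[0,1]$ replaces $x$ by two sites $x',x''$. A point at $x$ goes to $x'$ with probability $s$, and to $x''$ otherwise, independently of $\phi$.
- *Conditioning* on $x\in\phi$ or on $x\notin\phi$, when this event has positive probability, gives a process on $\mathcal N\setminus\{x\}$ (assumed nonempty).
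- *Complementation* replaces $\phi$ by $\phi^c=\mathcal N\setminus\phi$.

A family $\mathcal C$ of processes is a *CS family* if it is stable under splitting and each member has, at every $J$, a CS transform belonging to $\mathcal C$. No negative dependence is assumed.

We ask which CS families exist, a question we have not found in the literature. The results are the following.

- A process belongs to some CS family if and only if it is associated to a Euclidean Jordan algebra (Theorem 1, Section 3).
- Exactly three nonempty CS families are stable under conditioning and complementation. They consist of the basic determinantal processes over $\mathbb R$, $\mathbb C$ and $\mathbb H$ (Theorem 2, Section 4).
- For closed families stable under splitting and conditioning, it is enough to require CS transforms at sets of two sites (Theorem 3, Section 5). Even this fails for the strongly Rayleigh processes (Proposition 9).

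Quaternionic determinantal processes are studied in [14]. On the algebraic side, the closest results we know are those of Barnum and Hilgert [2], who derive a Jordan structure from spectral decompositions and a strong symmetry assumption, and of Wei [19, Theorem 9.1], who characterizes products of Jordan determinants among hyperbolic polynomials. Both work in a given finite-dimensional space. Here $h_\phi$ is in general only a linear section of a Jordan determinant, so the space has to be constructed and its dimension controlled. Defining a product by the third derivative of a logarithm is a classical idea from the theory of symmetric cones [6]. The passage from power associativity to the Jordan identity goes back to [12].

**Remark 1.** A single CS transform exists as soon as $|\phi\cap J|$ has the law of a sum of $|J|$ independent Bernoulli variables: resample inside $J$ from the product measure conditioned on that sum. The substantial requirement is that the transform stay in the family, so that the operation can be repeated.

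## 2 The CS decomposition and the processes associated to a Jordan algebra

Let $V$ be a finite-dimensional real commutative algebra with unit $e$, and put $L_ab=a\circ b$. It is a *Euclidean Jordan algebra* if $[L_a,L_{a^2}]=0$ for all $a$, and some inner product makes all $L_a$ symmetric. We use the following facts from [6, Chapters II–V].

**(J1)** Every $a\in V$ can be written $\sum_{i=1}^p\lambda_ic_i$, where $(c_i)$ is a *Jordan frame*, that is, a system of orthogonal primitive idempotents with sum $e$. All Jordan frames have the same length $p$, the rank, and every primitive idempotent belongs to one. The eigenvalues $\lambda_i$ depend only on $a$. The function $\det a=\prod\lambda_i$ is a homogeneous polynomial of degree $p$, and $\operatorname{tr}a=\sum\lambda_i$ is linear. The $L_a$ are symmetric for the form $\operatorname{tr}(b\circ c)$.

**(J2)** The elements with nonnegative eigenvalues form a convex cone, whose extreme rays are those spanned by primitive idempotents. If $b$ has positive eigenvalues, this cone has a linear automorphism $g$ with $gb=e$ and $\det(ga)=\det a/\det b$ for all $a$.

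**(J3)** $V$ is a direct sum of simple algebras. Each primitive idempotent lies in one summand, and $\det$ is the product of the determinants of the summands. The simple algebras are:

- the Hermitian matrices $H_p(\mathbb F)$, $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, of rank $p$;
- the spin factors $\mathbb R\oplus\mathbb R^m$, $m\geq 2$, of rank 2, with $\det(t,v)=t^2-\|v\|^2$;
- the octonionic algebra $H_3(\mathbb O)$, of rank 3.

A *resolution* in $V$ is a family $(a_x)_{x\in\mathcal N}$ of nonnegative multiples of primitive idempotents such that $\sum a_x=e$.

**Proposition 1.** *Every resolution defines a process $\phi$ by*
$$h_\phi(u)=\det\Big(\sum_xu_xa_x\Big).\tag{1}$$
*The processes obtained in this way from $V$ form a CS family $\mathcal D(V)$.*

**Proof:** Let $c$ be a primitive idempotent and let $b$ have positive eigenvalues. By (J2), $\det(b+tc)=\det b\,\det(e+t\,gc)$, and $gc$ is a multiple of a primitive idempotent. Hence $\det(b+tc)$ is affine in $t$. This holds for an open set of $b$, and so for all $b$.

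Thus (1) is multiaffine and homogeneous of degree $p$. For $|S|=p$, the coefficient of $\prod_{x\in S}u_x$ is $\det\sum_{x\in S}a_x\ge0$. These coefficients add up to $\det e=1$.

Splitting replaces $a_x$ by $sa_x$ and $(1-s)a_x$. For the CS transform at $J$, both $a_J=\sum_{x\in J}a_x$ and $e-a_J$ have nonnegative eigenvalues, so
$$a_J=\sum_i(\cos^2\theta_i)\,c_i$$
in some Jordan frame. At most $|J|$ terms are nonzero, because $\det(e+ta_J)$ has degree at most $|J|$. Replace $(a_x)_{x\in J}$ by these terms, completed with zeros, and call the new vectors $b_x$. Their sum is still $a_J$, which gives condition 1. Condition 2 follows from
$$\det\Big(e+\sum_{x\in J}t_xb_x\Big)=\prod_{x\in J}(1+t_x\operatorname{tr}b_x).\qquad\square$$

Processes with no points are associated, by convention, to the zero algebra $H_0(\mathbb F)$. Put
$$\mathcal D_{\mathbb F}=\bigcup_{p\ge0}\mathcal D(H_p(\mathbb F)).$$
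A resolution in $H_p(\mathbb F)$ has the form $a_x=z_x^*z_x$, where the $z_x$ are the rows of a matrix $Z$ with $Z^*Z=I_p$. So $\mathcal D_{\mathbb F}$ is the family of basic determinantal processes over $\mathbb F$, and $\mathcal D_{\mathbb R}\subset\mathcal D_{\mathbb C}\subset\mathcal D_{\mathbb H}$.

Products and quotients of vectors of $\mathbb R^{\mathcal N}$ are taken coordinatewise.

**Lemma 2.** *Let $\mathcal C$ be stable under splitting and conditioning.*

*(a) If $\phi\in\mathcal C$, $w\ge0$ and $h_\phi(w)>0$, then the process with polynomial $h_\phi(wu)/h_\phi(w)$ is in $\mathcal C$.*

*(b) If a splitting of $\phi$ with ratio $s>0$ is in $\mathcal C$, then so is $\phi$.*

**Proof:** (a) By homogeneity, assume $w\le1$. Split each $x$ with ratio $w_x$, and condition all the sites $x''$ to be empty.

(b) Condition $x''$ to be empty. Then apply (a) with weight $1/s$ at $x'$ and $1$ elsewhere. $\square$

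The next properties are standard (see [16], [14]). We include the short proof.

**Proposition 3.** *Each $\mathcal D_{\mathbb F}$ is stable under complementation, conditioning, and independent unions on disjoint sets of sites.*

**Proof:** Complete $Z$ to a unitary matrix $Q=(Z,Z')$ over $\mathbb F$, and let $D=\operatorname{diag}(u)$ with $u>0$. Jacobi's identity for complementary minors of $Q^*DQ$ and its inverse gives
$$\det(Z'^*DZ')=\det(Z^*D^{-1}Z)\prod_xu_x=h_{\phi^c}(u).$$
Over $\mathbb H$, apply the identity to the associated complex matrices of double size, whose determinants are the squares of the Jordan determinants, and take positive square roots.

If $P\{x\notin\phi\}=\det(e-a_x)>0$, apply (J2) to $b=e-a_x$. The resolution $(ga_y)_{y\ne x}$ defines the conditioned process. Conditioning on $x\in\phi$ reduces to this case by complementation. Independent unions correspond to block diagonal matrices. $\square$

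## 3 The converse for families stable under splitting

Fix a CS family $\mathcal C$ and a member $\phi$ with $p\ge1$ points. Define the *eigenvalues* $\lambda_i(u)$ of $u\in\mathbb R^{\mathcal N}$, and their power sums, by
$$h_\phi(\mathbf 1+tu)=\prod_{i=1}^p(1+t\lambda_i(u)),\qquad \tau_k(u)=\sum_{i=1}^p\lambda_i(u)^k.$$
By homogeneity, $h_\phi(u)=\prod\lambda_i(u)$, and $\alpha u+\beta\mathbf 1$ has eigenvalues $\alpha\lambda_i(u)+\beta$. By Newton's identities, $\tau_k$ is a real homogeneous polynomial of degree $k$.

**Lemma 4.** *For every member of $\mathcal C$, all eigenvalues are real.*

**Proof:** We may assume $u\in(0,1)^{\mathcal N}$. Split every $x$ with ratio $u_x$, and let $\psi\in\mathcal C$ be a CS transform of the result at $J=\{x':x\in\mathcal N\}$.

For $v\in\mathbb R^{\mathcal N}$, let $\iota v$ have coordinate $0$ at $x'$ and $v_x/(1-u_x)$ at $x''$. Condition 1 and the definition of $\iota$ give
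$$h_\psi(t\mathbf 1_J+\iota v)=h_\phi(tu+v),\qquad \mathbf 1=\mathbf 1_J+\iota(\mathbf 1-u).\tag{2}$$
With $q_y=P\{y\in\psi\}$, condition 2 then gives
$$h_\phi(\mathbf 1+tu)=h_\psi(\mathbf 1+t\mathbf 1_J)=\prod_{y\in J}(1+tq_y).\tag{3}$$
So the eigenvalues of $u$ are real. $\square$

The quadratic form $\tau_2$ is therefore nonnegative. If $\tau_2(\nu)=0$, then $\tau_2(u+s\nu)$ does not depend on $s$. The polynomial $s\mapsto h_\phi(u+s\nu)$ is then bounded, hence constant (this fact is due to Gårding [7]).

Let $W(\phi)$ be the quotient of $\mathbb R^{\mathcal N}$ by the kernel of $\tau_2$. It is a Euclidean space with $\|a\|^2=\tau_2(a)$, on which $h=h_\phi$ and the eigenvalues are well defined. Denote by $e$ the class of $\mathbf 1$. The class $a_x$ of the coordinate vector of $x$ is called a *site vector*. Its eigenvalues are
$$P\{x\in\phi\},\,0,\dots,0.\tag{4}$$

A *frame* of $W(\phi)$ is a sequence $c_1,\dots,c_p$ of positive multiples of site vectors such that $\sum t_ic_i$ has eigenvalues $t_1,\dots,t_p$ for all $t\in\mathbb R^p$. In that case all eigenvalues of $\sum c_i-e$ vanish, so $\sum c_i=e$.

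We say that $\psi\in\mathcal C$ *extends* $\phi$ if there is a linear map $W(\phi)\to W(\psi)$ which preserves $h$ and $e$ and sends site vectors to positive multiples of site vectors. Such a map preserves eigenvalues, norms and frames. We regard it as an inclusion.

**Lemma 5.** *For every $a\in W(\phi)$ there is an extension $\psi\in\mathcal C$ such that $a$ lies in the span of a frame of $W(\psi)$.*

**Proof:** The span of a frame contains $e$. So we may assume that $a$ is the class of some $u\in(0,1)^{\mathcal N}$, and we take $\psi$, $J$, $\iota$ as above. For $\nu=\mathbf 1_J-\iota u$, formula (2) gives
$$h_\psi(\mathbf 1+t\nu)=h_\phi\big((1+t)u+\mathbf 1-u-tu\big)=1.$$
Hence $\nu=0$ in $W(\psi)$. In that space we thus have $\iota u=\mathbf 1_J$ and, by (2), $\iota\mathbf 1=e$. Also $h_\psi(\iota v)=h_\phi(v)$ for all $v$. So $\iota$ preserves eigenvalues, passes to the quotient, and makes $\psi$ an extension.

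Since $h_\phi(u)>0$, formula (3) shows that exactly $p$ sites $y_1,\dots,y_p$ of $J$ have $q_y>0$. By (4), the other site vectors of $J$ vanish. Put $c_i=a_{y_i}/q_{y_i}$. Independence gives $h(e+\sum t_ic_i)=\prod(1+t_i)$, so $(c_i)$ is a frame. Finally $a=\mathbf 1_J=\sum q_{y_i}c_i$. $\square$

We now construct successive extensions $\phi_0=\phi,\phi_1,\phi_2,\dots$ in $\mathcal C$. In each $W(\phi_n)$ choose a countable dense set. By a diagonal enumeration, apply Lemma 5 to every chosen vector at some later step. The union
$$W=\bigcup_nW(\phi_n)$$
is an inner product space, possibly of infinite dimension. Call a vector *diagonal* if it lies in the span of a frame of some $W(\phi_m)$. Diagonal vectors are dense in every $W(\phi_n)$.

**Lemma 6.** *There is a commutative bilinear product on $W$, with unit $e$, such that the operators $L_a$ are symmetric, $[L_a,L_{a^2}]=0$, and $c_i\circ c_j=\delta_{ij}c_i$ for every frame. Moreover, with $a^{k+1}=a\circ a^k$,*
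$$\tau_k(a)=\langle a^k,e\rangle,\qquad a\in W,\ k\ge1.\tag{5}$$

**Proof:** Fix a frame $(c_i)$ and $b\in W$, and work in a space $W(\phi_n)$ containing them. Each $c_i$ is a multiple of a site vector, so $h$ is affine in the direction $c_i$. The directional derivative $D_bh(\sum t_ic_i)$ is therefore multiaffine in $t_1,\dots,t_p$ and homogeneous of degree $p-1$. Consequently it equals $\sum_i\beta_i\prod_{j\ne i}t_j$ for some constants $\beta_i$.

For $a=\sum t_ic_i$ and small $s$ we get
$$(D_b\log h)(e+sa)=\sum_i\frac{\beta_i}{1+st_i}.$$
Compare this with the Taylor series $\log h(e+v)=\sum_{k\ge1}(-1)^{k-1}\tau_k(v)/k$. It follows that
$$\tfrac1kD_b\tau_k(a)=\sum_i\beta_it_i^{k-1}.$$
The case $k=2$ gives $\beta_i=\langle c_i,b\rangle$. Let $T$ be the symmetric trilinear form on $W$ with $T(v,v,v)=\tau_3(v)$. The case $k=3$ reads
$$T(a,a,b)=\Big\langle\sum_it_i^2c_i,\,b\Big\rangle\qquad\text{for all }b\in W.\tag{6}$$

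By density, the tensors $a\otimes a$ with $a\in W(\phi_n)$ diagonal span the symmetric square of $W(\phi_n)$. So (6) shows that for all $a,a'\in W$ there is a vector $a\circ a'\in W$, necessarily unique, with
$$\langle a\circ a',b\rangle=T(a,a',b)\qquad\text{for all }b\in W.$$
This product is bilinear and commutative, and the $L_a$ are symmetric. Polarizing (6) gives $c_i\circ c_j=\delta_{ij}c_i$. In particular frames are orthonormal.

Diagonal vectors therefore satisfy (5), as well as
$$e\circ a=a,\qquad a^2\circ a^2=a\circ(a\circ a^2).$$
On each $W(\phi_n)$ these are polynomial identities with values in a finite-dimensional space. Hence they hold everywhere. Differentiating the last one gives
$$4L_{a^2}L_a-L_aL_{a^2}=L_{a^3}+2L_a^3.$$
The right side is symmetric, so the left side equals its adjoint $4L_aL_{a^2}-L_{a^2}L_a$. Thus $5[L_a,L_{a^2}]=0$. $\square$

So $W$ is a Jordan algebra. To return to finite dimension, fix a frame $(c_i)$. We use two classical results, neither of which assumes finite dimension.

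*Peirce decomposition* [11, Chapter III]. We have $W=\bigoplus_{i\le j}W_{ij}$, where $L_{c_k}$ acts on $W_{ij}=W_{ji}$ as the scalar $(\delta_{ik}+\delta_{jk})/2$. For distinct $i,j,k$,
$$W_{ij}\circ W_{ij}\subset W_{ii}+W_{jj},\qquad W_{ij}\circ W_{jk}\subset W_{ik}.$$
Two Peirce spaces with no common index have product zero.

*Hurwitz's theorem* [13]. If a real unital algebra, not necessarily associative, has a positive definite quadratic form $Q$ with $Q(rs)=Q(r)Q(s)$, then its dimension is at most 8.

**Lemma 7.** *Some finite-dimensional subalgebra $V$ of $W$ contains $W(\phi)$ and the frame $(c_i)$. It is a Euclidean Jordan algebra of rank $p$, and its eigenvalues are those defined by $h$.*

**Proof:** For $v\in W_{ii}$, formula (5) gives
$$\tau_2(v)=\langle v^2,c_i\rangle\le\|v^2\|=\tau_4(v)^{1/2}.$$
The eigenvalues of $v$ are real, so at most one is nonzero. Hence the linear form $\tau_1$ is injective on $W_{ii}$, and $W_{ii}=\mathbb Rc_i$.

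For $v\in W_{ij}$ with $i\ne j$ we have $\langle v^2,c_i\rangle=\langle v^2,c_j\rangle=\|v\|^2/2$. Therefore
$$v^2=\tfrac12\|v\|^2(c_i+c_j).\tag{7}$$
Let also $w\in W_{jk}$, with $i,j,k$ distinct. Differentiating $[L_v,L_{v^2}]=0$ gives $[L_w,L_{v^2}]+2[L_v,L_{v\circ w}]=0$. Applied to $c_k$, this yields $v\circ(v\circ w)=\frac12v^2\circ w$. By (7) and the symmetry of $L_v$,
$$v\circ(v\circ w)=\tfrac18\|v\|^2w,\qquad \|v\circ w\|^2=\tfrac18\|v\|^2\|w\|^2.\tag{8}$$
Thus $W_{ij}\ne0$ defines an equivalence relation on the indices, and $W$ is a direct sum of ideals, one for each class.

Suppose that $i,j,k$ are distinct and in the same class. Choose $v\in W_{ij}$ and $w\in W_{jk}$ of squared norm 8, and define on $W_{ik}$ the product
$$r*s=(r\circ w)\circ(v\circ s).$$
By (8), $v\circ w$ is a unit for it and $Q(r)=\|r\|^2/8$ is multiplicative. So $\dim W_{ik}\le8$.

An ideal of infinite dimension can therefore only come from a class $\{i,j\}$ of two indices. For such a class, (7) shows that $\mathbb Rc_i+\mathbb Rc_j+U$ is a subalgebra for every subspace $U\subset W_{ij}$. Take for $U$ the projection of $W(\phi)$ on $W_{ij}$. Doing this for each class of two indices, and keeping the other ideals, we obtain $V$.

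Since $W_{ii}=\mathbb Rc_i$, the $c_i$ are primitive. They form a Jordan frame of $V$, which thus has rank $p$. The linear forms $\operatorname{tr}$ and $\langle\cdot,e\rangle$ both equal 1 at each $c_i$. If $v\in V\cap W_{ij}$ with $i\ne j$, then $v$ and $c_k$ lie in different eigenspaces of $L_{c_k}$, for every $k$. They are orthogonal for both inner products, so both linear forms vanish at $v$.

Hence $\operatorname{tr}=\langle\cdot,e\rangle$ on $V$. By (5), $\operatorname{tr}(a^k)=\tau_k(a)$ for all $k$, and the two lists of eigenvalues agree. $\square$

**Theorem 1.** *A process $\phi$ belongs to some CS family if and only if $\phi\in\mathcal D(V)$ for a Euclidean Jordan algebra $V$. If $\phi$ belongs to a CS family $\mathcal C$ which is stable under conditioning, then $V$ can be chosen so that*
$$\phi\in\mathcal D(V)\subset\mathcal C.$$

**Proof:** The case $p=0$ is trivial, and sufficiency is Proposition 1. Conversely, let $\phi\in\mathcal C$ and take $V$ from Lemma 7. By (4), the site vectors of $\phi$ form a resolution in $V$. Since $h=\det$ on $V$, formula (1) holds.

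Suppose now that $\mathcal C$ is stable under conditioning, and let $(b_y)$ be any resolution in $V$. We show that its process is in $\mathcal C$. By stability under splitting, we may assume that the $b_y$ are nonzero and pairwise nonproportional.

Choose $n$ with $V\subset W(\phi_n)$. Starting from $\phi_n$, apply Lemma 5 to each $b_y$ in turn, and let $\psi\in\mathcal C$ be the last extension. Each $b_y$ lies in the span of a frame and has a single nonzero eigenvalue, which is positive. Hence $b_y=w_ya_{x(y)}$ with $w_y>0$, for distinct sites $x(y)$ of $\psi$.

Apply Lemma 2(a) with weight $w_y$ at $x(y)$ and weight $0$ elsewhere. The normalizing constant is $h(\sum b_y)=1$. Remove the sites of weight $0$ by conditioning. The resulting member of $\mathcal C$ has polynomial $h(\sum u_yb_y)=\det\sum u_yb_y$. $\square$

## 4 The converse for families stable also under conditioning and complementation

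The three determinantal families are distinguished by uniform random subsets, the processes $\psi_k$ of [8, Remark 1], with $k=2$.

**Lemma 8.** *The uniform random pair among $N\ge2$ sites belongs to $\mathcal D_{\mathbb F}$ if and only if $N\le2+\dim_{\mathbb R}\mathbb F$.*

**Proof:** The quadratic form $\sum_{x<y}u_xu_y$ is nondegenerate. So the $a_x$ in (1) must be linearly independent, and $N\le\dim H_2(\mathbb F)=2+\dim_{\mathbb R}\mathbb F$.

Conversely, $H_2(\mathbb F)$ is the spin factor with $m=1+\dim_{\mathbb R}\mathbb F$. If $N\le m+1$, let the unit vectors $v_x\in\mathbb R^m$ be the vertices of a regular simplex centred at $0$. The resolution $a_x=(1,v_x)/N$ gives the same probability to all pairs. $\square$

Call a process *connected* if it is not an independent union of two processes on disjoint nonempty sets of sites. Complementation preserves connectedness. So does splitting a site of positive probability with ratio in $(0,1)$. Indeed $x'$ and $x''$ are then dependent, so they lie on the same side of any decomposition, which is thus a decomposition of the original process. By (J3), if a connected process with $p\ge1$ belongs to $\mathcal D(V)$, then $V$ is simple.

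**Theorem 2.** *There are exactly three nonempty CS families stable under conditioning and complementation, namely $\mathcal D_{\mathbb R}$, $\mathcal D_{\mathbb C}$ and $\mathcal D_{\mathbb H}$. Among them, $\mathcal D_{\mathbb C}$ is the one which contains the uniform pair among four sites but not the uniform pair among five.*

**Proof:** By Propositions 1 and 3, the three families have the required properties. Lemma 8 shows that they are distinct, and gives the last assertion.

Let $\mathcal C$ be any such family. Each member is an independent union of connected processes, and these belong to $\mathcal C$ by conditioning. By Proposition 3, a process is in $\mathcal D_{\mathbb F}$ if and only if all its connected components are.

Take a connected $\phi\in\mathcal C$ with $p\ge1$ points on $N$ sites. One exists, since a member of $\mathcal C$ or its complement has at least one point. For $m\ge4$, split a site of positive probability into $m+1$ sites of positive probability, and take the complement. This gives a connected $\phi^{(m)}\in\mathcal C$ with $q=N+m-p\ge m$ points.

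The algebra given by Theorem 1 for $\phi^{(m)}$ is simple of rank $q\ge4$. So there is $\mathbb F_m\in\{\mathbb R,\mathbb C,\mathbb H\}$ with
$$\phi^{(m)}\in\mathcal D(H_q(\mathbb F_m))\subset\mathcal C.\tag{9}$$
Undoing the complementation and the splittings, by Proposition 3 and Lemma 2(b), we get $\phi\in\mathcal D_{\mathbb F_m}$. As $\phi$ was arbitrary, $\mathcal C\subset\mathcal D_{\mathbb H}$.

Let $\mathbb F$ be the smallest of $\mathbb R,\mathbb C,\mathbb H$ with $\mathcal C\subset\mathcal D_{\mathbb F}$. We can choose the connected process $\phi$ above so that it belongs to no smaller one of the three families. Then $\mathbb F_m\supset\mathbb F$ for every $m$. By (9), $\mathcal C$ contains $\mathcal D(H_q(\mathbb F))$ for arbitrarily large $q$.

Finally, take any member of $\mathcal D_{\mathbb F}$, with $r$ points, and such a $q\ge r$. Adding $q-r$ sites which are always occupied gives a member of $\mathcal D(H_q(\mathbb F))\subset\mathcal C$. Conditioning removes these sites again. Hence $\mathcal C=\mathcal D_{\mathbb F}$. $\square$

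**Remark 2.** The other simple algebras really are needed in Theorem 1. The uniform pair among seven sites comes from a spin factor, by the construction in Lemma 8, and is not in $\mathcal D_{\mathbb H}$. Averaging finitely many Jordan frames which span $H_3(\mathbb O)$ gives a resolution for which $\tau_2$ has rank 27. For a process with three points in $\mathcal D_{\mathbb H}$, this rank is at most $\dim H_3(\mathbb H)=15$.

## 5 Extensions and concluding remarks

In the presence of conditioning, it is enough to be able to make two sites independent. The proof imitates Jacobi's diagonalization of a symmetric matrix by plane rotations. The closure $\overline{\mathcal C}$ of a family consists of the limits of its members on each fixed set of sites.

**Theorem 3.** *Let $\mathcal C$ be stable under splitting and conditioning. Suppose that each member has a CS transform in $\mathcal C$ at every set of two sites. Then $\overline{\mathcal C}$ is a CS family stable under conditioning. If moreover $\mathcal C$ is nonempty and stable under complementation, then $\overline{\mathcal C}$ is $\mathcal D_{\mathbb R}$, $\mathcal D_{\mathbb C}$ or $\mathcal D_{\mathbb H}$.*

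**Proof:** All the hypotheses pass to the closure, by continuity and compactness. So assume $\mathcal C$ closed. Write $\pi_x=P\{x\in\phi\}$ and $\pi_{xy}=P\{x,y\in\phi\}$.

*Negative correlation.* In a CS transform at $\{x,y\}$, the new probabilities $\pi'_x,\pi'_y$ have sum $\pi_x+\pi_y$ and product $\pi_{xy}$. Therefore $(\pi_x+\pi_y)^2\ge4\pi_{xy}$, and
$$(\pi_x')^2+(\pi_y')^2=\pi_x^2+\pi_y^2+2(\pi_x\pi_y-\pi_{xy}).\tag{10}$$
Split $x$ with ratio $\pi_y$ and $y$ with ratio $\pi_x$, and apply the inequality to $x',y'$. This gives $\pi_{xy}\le\pi_x\pi_y$ for every member of $\mathcal C$.

*Pairwise independence.* Fix $J$ with $|J|\ge2$. Repeatedly take a CS transform at a pair of $J$ for which $\pi_x\pi_y-\pi_{xy}$ is largest. The law outside $J$ never changes. By (10), the bounded quantity $\sum_{x\in J}\pi_x^2$ increases at each step by twice this largest difference, which must then tend to $0$. So any limit point $\psi\in\mathcal C$ satisfies condition 1, and its sites in $J$ are pairwise independent.

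*Independence.* Let $\pi_x$ now refer to $\psi$. If condition 2 fails, take a minimal $S\subset J$ with
$$d=P\{S\subset\psi\}-\prod_{x\in S}\pi_x\ne0.$$
Then $|S|\ge3$, and $0<\pi_x<1$ on $S$. Let $\mu$ be the product measure on $2^S$ with these marginals. By inclusion–exclusion,
$$P\{\psi\cap S=A\}=\mu(A)+(-1)^{|S\setminus A|}d.$$
Fix distinct $x,y\in S$ and $B\subset S\setminus\{x,y\}$. The event $\psi\cap(S\setminus\{x,y\})=B$ has a probability $m_B>0$. Given this event, the covariance of the sites $x$ and $y$ is $(-1)^{|S|-|B|}d/m_B$. Since $|S|\ge3$, both signs occur. This contradicts the negative correlation of the conditioned processes.

Thus $\psi$ is a CS transform at $J$. The last assertion follows from Theorem 2. $\square$

**Remark 3.** Conditioning cannot be dropped here. Consider the processes having one point in each of three blocks of sites, the three positions being pairwise independent. This family is stable under splitting. It has CS transforms at all pairs: two sites in different blocks are already independent, and within a block one sends the points of the first site to the second. It contains the process encoding two fair bits and their sum modulo 2. Given that one site is empty, that process has positively correlated sites. So it lies in no $\mathcal D(V)$, since $\mathcal D(V)$ is stable under such conditioning by (J2), and its members are negatively correlated by the first step above.

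Recall that $\phi$ is *strongly Rayleigh* if $h_\phi$ is stable, that is, nonzero whenever all variables have positive imaginary part. We finish with an explicit strongly Rayleigh process for which a single step is already impossible.

Take four disjoint pairs of sites $A,B,C,D$. The bases of the Vámos matroid are the sets of four sites other than
$$A\cup B,\quad A\cup C,\quad A\cup D,\quad B\cup C,\quad B\cup D.$$
Let $\phi_\varepsilon$ give each basis $S$ the probability $\varepsilon^{|S\cap(C\cup D)|}/Z_\varepsilon$. It is strongly Rayleigh for $\varepsilon=1$ by [18], hence for all $\varepsilon>0$ by rescaling variables. Brändén [4] used this matroid to obstruct determinantal representations. Our use of supports to obstruct an extension follows [17].

**Proposition 9.** *For all sufficiently small $\varepsilon>0$, no CS transform of $\phi_\varepsilon$ at $A$ is strongly Rayleigh.*

**Proof:** Suppose that strongly Rayleigh transforms $\psi_\varepsilon$ exist along a sequence $\varepsilon\to0$. Label $A=\{1,2\}$ so that $\pi_1\ge\pi_2$ under $\psi_\varepsilon$. Counting bases gives
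$$Z_\varepsilon=16\varepsilon+O(\varepsilon^2),\qquad \pi_1\pi_2\to\tfrac12,\qquad(1-\pi_1)(1-\pi_2)=O(\varepsilon).$$
Since $\pi_2\le\sqrt{\pi_1\pi_2}$, we obtain $1-\pi_1=O(\varepsilon)$. The numbers
$$m_\varepsilon(S)=Z_\varepsilon\,\varepsilon^{-|S\cap(C\cup D)|}\,P\{\psi_\varepsilon=S\}$$
are the coefficients of a stable polynomial. By condition 1 they are at most 2, and for $|S\cap A|\ne1$ they equal $1$ if $S$ is a Vámos basis and $0$ otherwise. Moreover $m_\varepsilon(B\cup\{2,y\})=O(\varepsilon)$ for $y\in C\cup D$.

Along a subsequence these polynomials converge to a nonzero polynomial, which is again stable. The support of a homogeneous multiaffine stable polynomial is the set of bases of a matroid [5, Theorem 7.1]. Let $r$ be the rank function of this matroid.

Some basis contains $2$, some basis contains $B$, and none contains $B\cup\{2\}$. So $r(\{2\})=1$ and $2$ is in the span of $B$. Hence $r(B\cup C\cup\{2\})\le3$. We also have $r(A\cup C)\le3$ and $r(A\cup B\cup C)=4$. As in the usual proof that the Vámos matroid is not representable, submodularity gives
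$$r(C\cup\{2\})\le3+3-4=2,$$
and likewise $r(D\cup\{2\})\le2$. Then $r(C\cup D)\le2+2-1=3$, although $C\cup D$ is a basis. $\square$

All these results concern finite sets of sites and fixed cardinality. Homogeneity was used in Lemma 4 to reduce to vectors with positive coordinates. We do not know whether the analogue of Theorem 1 holds for random cardinality without a further assumption.

## References

[1] A. Al Ahmadieh, C. Vinzant, Determinantal representations and the image of the principal minor map, *Int. Math. Res. Not.* (2024).

[2] H. Barnum, J. Hilgert, Strongly symmetric spectral convex bodies are Jordan algebra state spaces, arXiv:1904.03753.

[3] J. Borcea, P. Brändén, T. M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.* 22 (2009).

[4] P. Brändén, Obstructions to determinantal representability, *Adv. Math.* 226 (2011).

[5] Y.-B. Choe, J. Oxley, A. Sokal, D. Wagner, Homogeneous multivariate polynomials with the half-plane property, *Adv. Appl. Math.* 32 (2004).

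[6] J. Faraut, A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[7] L. Gårding, An inequality for hyperbolic polynomials, *J. Math. Mech.* 8 (1959).

[8] A. Goldman, A note related to the CS decomposition and the BK inequality for discrete determinantal processes, arXiv:1905.03579.

[9] A. Goldman, The CS decomposition and conditional negative correlation inequalities for determinantal processes, arXiv:2005.12824.

[10] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, Determinantal processes and independence, *Probab. Surveys* 3 (2006).

[11] N. Jacobson, *Structure and Representations of Jordan Algebras*, American Mathematical Society, 1968.

[12] P. Jordan, J. von Neumann, E. Wigner, On an algebraic generalization of the quantum mechanical formalism, *Ann. of Math.* 35 (1934).

[13] I. Kaplansky, Infinite-dimensional quadratic forms admitting composition, *Proc. Amer. Math. Soc.* 4 (1953).

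[14] A. Kassel, T. Lévy, Determinantal probability measures on Grassmannians, arXiv:1910.06312.

[15] M. Kummer, D. Plaumann, C. Vinzant, Hyperbolic polynomials, interlacers, and sums of squares, *Math. Program.* 153 (2015).

[16] R. Lyons, Determinantal probability measures, *Publ. Math. IHÉS* 98 (2003).

[17] D. Sawall, M. Schweighofer, Amalgamation of real zero polynomials, arXiv:2305.07403.

[18] D. Wagner, Y. Wei, A criterion for the half-plane property, *Discrete Math.* 309 (2009).

[19] D. Wei, Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592.
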